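# ON THE ROLE OF THE SHRINK PARAMETER OF THE GAUSSIAN KERNEL DENSITY ESTIMATOR IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Takeuchi observed that the Gaussian kernel density estimate tends to resemble a flattened copy of the true p.d.f., and proposed to shrink the data by a scale parameter. We ask what this parameter is worth when the dimension $d$ is large. We consider p.d.f.'s satisfying a Hessian bound on the logarithm, a Poincaré inequality for the normalized square and a variance bound, with constants independent of $d$. For every window width, flatness accounts for all but a fraction $O(1/d)$ of the integrated squared bias. To reach a fixed relative mean integrated squared error, the ordinary estimator needs at least $(cd)^{d/2}$ observations, while $(Cd)^{d/4}$ suffice for the shrunk one. Cross-validation attains the exponent $1/4$. In the worst case over a class of smooth strongly log-concave p.d.f.'s, no normal mixture with one component per observation has a smaller exponent, whatever its weights, means and covariance matrices. For products of a non-normal marginal satisfying regularity conditions, we obtain exact constants and show that the usual variance correction keeps the exponent $1/2$ unless an exceptional identity holds.

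## 1. Introduction

Smoothing with a nonnegative kernel spreads a distribution out. Fryer [9], Silverman and Young [14] and Jones [10] discussed contracting the estimate so that it has the right variance. Takeuchi [16] measured the spreading differently, by the dilation $b^{-1}f(x/b)$ of the true p.d.f. which is closest to the estimate in $L^2$. He called the phenomenon *flatness*, and introduced a *shrink parameter* to remove it. In his univariate simulations the estimated parameter lowers the integrated squared error by about 1 to 9 percent.

The sample size required by the ordinary estimator in dimension $d$ was tabulated by Epanechnikov [8] and by Scott and Wand [13]. McDonald [12] and Biroli and Mézard [3] studied the estimator when $d$ grows with $n$. We know of no such study of flatness or of the shrink parameter.

Let $X_1,\dots,X_n$ be a sample from a p.d.f. $f$ on $\mathbb R^d$, and let $K_h$ be the p.d.f. of $N(0,h^2I)$. Takeuchi's estimator with shrink parameter $s$ and centre $m$ is

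$$\hat f_n(x;h,s,m)=\frac1n\sum_{j=1}^nK_h\Big(x-m-\frac{X_j-m}{s}\Big).\tag{1.1}$$

The ordinary estimator $\hat f_n(x;h)$ is the case $s=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The *relative error* of an estimate $F$ is $\|F-f\|^2/\|f\|^2$, so the zero function has relative error 1. We ask how much of the bias is flatness, and how many observations are saved by removing it.

One might expect a single parameter to matter less as $d$ grows. The following heuristic suggests the opposite. Let $f(x)=\prod_i g(x_i)$ with $g$ smooth. In one coordinate, smoothing lowers the norm of $g$ by a fraction of order $h^2$, but the cosine of the angle between $K_h*g$ and $g$ is $1-O(h^4)$. In $d$ coordinates both factors are raised to the power $d$. Hence the height of $f$ is lost when $h$ is of order $d^{-1/2}$, while its shape survives until $h$ is of order $d^{-1/4}$. A dilation with $s-1$ of order $h^2$ restores the height at little cost in shape. Since the integrated variance is proportional to $1/(nh^d)$, the required sample size should fall from about $d^{d/2}$ to about $d^{d/4}$.

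In section 2 we state assumptions (A.1) to (A.3), which involve no independence between coordinates, and show that under them almost all of the bias is flatness. In section 3 we obtain the two sample sizes under the same assumptions and give a cross-validation estimate of the parameters. In section 4 we construct a smooth strongly log-concave p.d.f. which no mixture of $(d^{1/4}/(12\log d))^d$ normal p.d.f.'s approximates. Thus data sharpening (Choi and Hall [7]), variable window widths (Abramson [1]) and positive reweighting, applied to Gaussian kernels, cannot improve the worst-case exponent. Ma, Wu and Yang [11] proved lower bounds of a different kind, for approximating Gaussian location mixtures by finite ones with the same variance. In section 5 we find exact constants for regular product densities.

Our results concern the $L^2$ error, as in [16]. We claim nothing for the $L^1$ or Kullback-Leibler errors, which can behave quite differently in high dimensions [3]. Kernels taking negative values are not covered by our lower bounds.

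## 2. Assumptions and the flatness of the kernel estimate

Let $\mathcal F_d(\beta,\lambda)$ be the class of p.d.f.'s satisfying the following.

**(A.1)** $f=e^{-V}$, where $V\in C^2(\mathbb R^d)$ and the eigenvalues of $\nabla^2V(x)$ lie in $[-\beta,\beta]$ for all $x$.

**(A.2)** The p.d.f. $\mu=f^2/\|f\|^2$ satisfies $\mathrm{Var}_\mu\psi\le\lambda E_\mu|\nabla\psi|^2$ for all locally Lipschitz $\psi\in L^2(\mu)$.

**(A.3)** $E|X_1-EX_1|^2\le2\lambda d$.

Put $\kappa=2\beta\lambda$. If $\alpha I\le\nabla^2V\le\beta I$ with $\alpha>0$, the Brascamp-Lieb inequality [6] gives (A.2) and (A.3) with $\lambda=1/(2\alpha)$, so that $\kappa=\beta/\alpha$. Products of members of $\mathcal F_1(\beta,\lambda)$ belong to $\mathcal F_d(\beta,\lambda)$. This covers logistic marginals, and marginals which are finite normal mixtures with a common variance.

In sections 2 and 3 we assume $f\in\mathcal F_d(\beta,\lambda)$. Put $Q=|\nabla V|^2$. Integrating $f(x+y)\ge f(x)\exp(-y\cdot\nabla V(x)-\beta|y|^2/2)$ over $y$ gives the first of the bounds

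$$f\,e^{Q/(2\beta)}\le\Big(\frac{\beta}{2\pi}\Big)^{d/2},\qquad \|f\|^2\ge(4\pi e\lambda)^{-d/2}.\tag{2.1}$$

The second follows from $\|f\|^2\ge\exp E\log f(X_1)$, (A.3) and the maximum entropy property of the normal law.

By (A.2), $\mu$ has moments of all orders [2], and its mean $m_0$ satisfies $E_\mu|x-m_0|^2\le\lambda d$. We call a point $m$ *central* if $|m-m_0|^2\le2\lambda d$. For a $C^1$ vector field $F$ such that $F$ and $\operatorname{div}F$ grow at most polynomially,

$$E_\mu\operatorname{div}F=2E_\mu[F\cdot\nabla V].\tag{2.2}$$

Let $J=E_\mu Q=\|\nabla f\|^2/\|f\|^2$. Taking $F=\nabla V$, and then $F=x-m_0$ with Schwarz's inequality, we get

$$\frac{\beta d}{2\kappa}\le J\le\frac{\beta d}{2}.\tag{2.3}$$

In particular $\kappa\ge1$. Finally define

$$P_tf=K_{\sqrt t}*f,\qquad D_bf(x)=b^{-d}f\Big(m+\frac{x-m}{b}\Big),\qquad G(t)=\frac{\|P_tf\|^2}{\|f\|^2},\qquad \eta=\beta t\sqrt{\kappa d}.$$

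By Parseval's formula, $G(t)=\int e^{-t|\xi|^2}\nu(d\xi)$, where the probability measure $\nu$ has density proportional to the squared modulus of the characteristic function of $f$. We have $\int|\xi|^2d\nu=J$. The next lemma says that $\nu$ has little mass well inside the sphere $|\xi|^2=J$.

**LEMMA 2.1.** *For all $t>0$ we have $G(t)\ge e^{-tJ}$. If $\eta\le1/4$, then $G(t)\le e^{-tJ+5\eta^2}$.*

PROOF. The lower bound is Jensen's inequality. For the upper bound note that $\beta t\le\eta\le1/4$.

Firstly we prove a Feynman-Kac type bound,

$$G(t)\le E_\mu\exp\{t(Q-\Delta V)\}.\tag{2.4}$$

Let $k\ge2$, $\delta=2t/k$ and $R=P_\delta f/f$. The Markov kernel $\Pi(x,dy)=K_{\sqrt\delta}(x-y)f(y)\,dy/P_\delta f(x)$ preserves the finite measure $\pi=f^2R\,dx$. By Hölder's inequality,

$$\langle f,P_\delta^kf\rangle=\int\pi(dx_0)\prod_{i=1}^k\Pi(x_{i-1},dx_i)\prod_{i=1}^{k-1}R(x_i)\le\int R^{k-1}d\pi=\int f^2R^k\,dx .$$

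The left side equals $G(t)\|f\|^2$. Since $f$ is bounded and $C^2$, $R^k$ converges pointwise to $\exp(t\Delta f/f)=\exp\{t(Q-\Delta V)\}$ as $k\to\infty$. By (A.1),

$$R\le(1-\beta\delta)^{-d/2}\exp\Big\{\frac{\delta Q}{2(1-\beta\delta)}\Big\},\qquad\text{so}\qquad R^k\le e^{2\beta td}e^{Q/(2\beta)}.$$

By (2.1), dominated convergence applies and gives (2.4).

Secondly we remove $\Delta V$ by a change of variables, a device familiar from analysis on Wiener space [17]. The map $\Phi(x)=x-2t\nabla V(x)$ is injective. By (A.1) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$V\circ\Phi\le V-2t(1-\beta t)Q,\qquad\log\det\Phi'\ge-2t\Delta V-4\beta^2t^2d.$$

Since $\int\mu(\Phi(x))\det\Phi'(x)\,dx\le1$, we obtain

$$E_\mu\exp\{4t(1-\beta t)Q-2t\Delta V\}\le e^{4\beta^2t^2d}.$$

Put $\Lambda(\tau)=E_\mu e^{-\tau Q}$. Then (2.4) and Schwarz's inequality give

$$G(t)\le e^{2\beta^2t^2d}\Lambda(\tau)^{1/2},\qquad\tau=2t(1-2\beta t).\tag{2.5}$$

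Thirdly we use the iteration of Aida and Stroock [2]. Apply (A.2) to $\psi=e^{-\tau Q/2}$. Since $Q$ and $e^{-\tau Q}$ are negatively correlated,

$$\Lambda(\tau)-\Lambda(\tau/2)^2\le\lambda\beta^2\tau^2E_\mu[Qe^{-\tau Q}]\le a\Lambda(\tau),\qquad a=\lambda\beta^2J\tau^2\le\eta^2\le\tfrac1{16}.$$

Hence $\log\Lambda(\tau)\le2\log\Lambda(\tau/2)+a/(1-a)$. The same holds for $\tau/2^k$ with $a/4^k$ in place of $a$, and $2^k\log\Lambda(\tau/2^k)\to-\tau J$. Thus $\log\Lambda(\tau)\le-\tau J+2a/(1-a)$. With (2.5) and (2.3),

$$\log G(t)\le-tJ+2\beta^2t^2d+2\beta t^2J+\tfrac{16}{15}\eta^2\le-tJ+5\eta^2 .\qquad\square$$

We now choose the dilation which matches norms. Define

$$b(t)=G(t)^{-1/d},\qquad\text{so that}\qquad\|D_{b(t)}f\|=\|P_tf\|.\tag{2.6}$$

By Lemma 2.1 and (2.3), $1<b(t)\le e^{\beta t/2}$.

**THEOREM 2.2.** *Let $f\in\mathcal F_d(\beta,\lambda)$, let $m$ be central, and put $b=b(t)$.*

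*(i) If $\eta\le1/4$, then $\|P_tf-D_bf\|\le3\eta\|D_bf\|$.*

*(ii) If $d\ge25\kappa^3$, then for every $t>0$,*

$$\|P_tf-D_bf\|\le46\,\kappa^{3/2}d^{-1/2}\,\|P_tf-f\|.$$

Since $E\hat f_n(\cdot;h)=P_{h^2}f$, part (ii) says that flatness explains all but a fraction $O(\kappa^3/d)$ of the integrated squared bias, uniformly in the window width.

PROOF. (i) We have $\langle f,P_tf\rangle=G(t/2)\|f\|^2$. By Lemma 2.1,

$$\Big\|\frac{P_tf}{\|P_tf\|}-\frac f{\|f\|}\Big\|^2=2\Big(1-\frac{G(t/2)}{G(t)^{1/2}}\Big)\le\log\frac{G(t)}{G(t/2)^2}\le5\eta^2.\tag{2.7}$$

The operators $U_u=e^{ud/2}D_{e^u}$ form a unitary group, and $U_uf-f=-\int_0^uU_vAf\,dv$. Here $Af=y\cdot\nabla f+\frac d2f$ with $y=x-m$. Put $\psi=2y\cdot\nabla V-d=-2Af/f$. Then (2.2) with $F=\psi y$ gives

$$E_\mu\psi^2=E_\mu[y\cdot\nabla\psi]=d+2E_\mu[y^T\nabla^2V\,y]\le d+6\beta\lambda d\le4\kappa d.$$

Therefore

$$\|U_uf-f\|\le|u|\sqrt{\kappa d}\,\|f\|.\tag{2.8}$$

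For $u=\log b\le\beta t/2$ the right side is at most $\eta\|f\|/2$. By (2.6),

$$\frac{\|P_tf-D_bf\|}{\|D_bf\|}=\Big\|\frac{P_tf}{\|P_tf\|}-\frac{U_uf}{\|f\|}\Big\|\le\Big(\sqrt5+\frac12\Big)\eta\le3\eta .$$

(ii) Put $r=G(t)^{1/2}$ and $q=\beta td/(8\kappa)=\eta\sqrt d/(8\kappa^{3/2})$. If $\eta\le1/4$ and $d\ge25\kappa^3$, then $tJ\ge4q$ and $5\eta^2\le2q$. Hence Lemma 2.1 gives

$$r\le e^{-q}.\tag{2.9}$$

Since $\|P_tf-f\|\ge(1-r)\|f\|$, the ratio of the two norms in (ii) is at most $3\eta r/(1-r)\le3\eta/q=24\kappa^{3/2}d^{-1/2}$.

If $\eta>1/4$, monotonicity of $G$ gives $r\le e^{-q_0}$ with $q_0=\sqrt d/(32\kappa^{3/2})$. The functions $P_tf$ and $D_bf$ are nonnegative and have norm $r\|f\|$, so their distance is at most $\sqrt2\,r\|f\|$. The ratio is then at most $\sqrt2/q_0\le46\kappa^{3/2}d^{-1/2}$. $\square$

## 3. Sample sizes and an estimate of the shrink parameter

Put $t=s^2h^2$. The mean of (1.1) is $D_{1/s}P_tf$, so

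$$\|E\hat f_n-f\|=s^{d/2}\|P_tf-D_sf\|.\tag{3.1}$$

By (2.1), the integrated variance satisfies

$$E\|\hat f_n-E\hat f_n\|^2\le\frac{(4\pi h^2)^{-d/2}}n\le\frac1n\Big(\frac{e\lambda s^2}{t}\Big)^{d/2}\|f\|^2.\tag{3.2}$$

**THEOREM 3.1.** *Let $f\in\mathcal F_d(\beta,\lambda)$, let $m$ be central, and let $0<\varepsilon<1$. Put $t=\beta^{-1}\sqrt{\varepsilon/(18\kappa d)}$, $s=b(t)$ and $h=\sqrt t/s$. If*

$$n\ge\frac2\varepsilon\Big(\frac{55\kappa^3d}{\varepsilon}\Big)^{d/4},$$

*then $E\|\hat f_n(\cdot;h,s,m)-f\|^2\le\varepsilon\|f\|^2$.*

PROOF. Here $\eta^2=\varepsilon/18<1/16$. By (3.1) and Theorem 2.2 (i), the integrated squared bias is at most $\varepsilon\|f\|^2/2$. Since $s^2\le e^{1/4}$,

$$(e\lambda s^2/t)^2\le\tfrac92e^{5/2}\kappa^3d/\varepsilon\le55\kappa^3d/\varepsilon .$$

So (3.2) is at most $\varepsilon\|f\|^2/2$. $\square$

For comparison we bound the error of the ordinary estimator from below, allowing the best window width for each sample. We use the maximal inequality $\|\sup_{r>0}|P_r\psi|\,\|\le2\|\psi\|$, which holds in every dimension (Stein [15], Chapter IV).

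**PROPOSITION 3.2.** *Let $f\in\mathcal F_d(\beta,\lambda)$ and $1\le q\le\sqrt d/(32\kappa^{3/2})$. If $4n\le(d/(16\kappa q))^{d/2}$, then*

$$E\inf_{h>0}\|\hat f_n(\cdot;h)-f\|^2\ge(1-4e^{-q})\|f\|^2.$$

PROOF. Put $t=8\kappa q/(\beta d)$, so that (2.9) applies. Suppose $h^2\le t$. Dropping the nonnegative cross terms and using (2.1),

$$\|\hat f_n\|^2\ge\frac{(4\pi t)^{-d/2}}n\ge4\Big(\frac\beta{2\pi}\Big)^{d/2}\ge4\|f\|^2,$$

and so $\|\hat f_n-f\|\ge\|f\|$. Suppose $h^2>t$, and put $f^*=\sup_{r>0}P_rP_tf$. Then

$$\|\hat f_n-f\|^2\ge\|f\|^2-2\langle\hat f_n,f\rangle\ge\|f\|^2-\frac2n\sum_jf^*(X_j).$$

The last bound therefore holds for all $h$. Finally $Ef^*(X_1)\le\|f\|\,\|f^*\|\le2e^{-q}\|f\|^2$. $\square$

The parameters in Theorem 3.1 depend on $f$. We estimate them by a split-sample form of Bowman's [5] cross-validation. Let $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. The candidates are the estimates $\hat f_{n_1}(\cdot;\sqrt t/s,s,m)$ based on the first $n_1$ observations, with

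$$t\in\{j/d:1\le j\le d\},\qquad\log s\in\{k/d^2:0\le k\le d^2\},\qquad m\in\{X_1,\dots,X_{\lceil\sqrt n\rceil}\}.$$

Let $\tilde f_n$ be a candidate $F$ minimizing $CV(F)=\|F\|^2-2n_2^{-1}\sum_{j>n_1}F(X_j)$. This rule does not use $\beta$ or $\lambda$.

**THEOREM 3.3.** *Fix $\beta$ and $\lambda$. If $d\to\infty$ and $n^{4/d}/d\to\infty$, then*

$$\sup_{f\in\mathcal F_d(\beta,\lambda)}\frac{E\|\tilde f_n-f\|^2}{\|f\|^2}\longrightarrow0 .$$

PROOF. All estimates below are uniform in $f$. By (2.1), $\sup f\le(e\kappa)^{d/2}\|f\|^2$.

Put $\mathbb G\psi=n_2^{-1}\sum_{j>n_1}\psi(X_j)-\int\psi f$. Let $\Xi$ be the maximum of $|\mathbb G(F-f)|/\|F-f\|$ over the candidates, with $0/0=0$. Up to a term free of $F$, $CV(F)$ equals $\|F-f\|^2-2\mathbb G(F-f)$. Hence

$$\|\tilde f_n-f\|\le\min_F\|F-f\|+2\Xi .$$

Conditioning on the first $n_1$ observations and summing variances, we get

$$E\Xi^2\le d(d^2+1)\lceil\sqrt n\rceil\,\frac{\sup f}{n_2}=o(\|f\|^2).$$

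It remains to find a good candidate. Put $w=n^{2/d}/\sqrt d\to\infty$ and $t=\lceil\sqrt{d/w}\,\rceil/d$. Then $\eta\to0$ and $n^{2/d}t\to\infty$. Choose $s$ on the grid with $|\log s-\log b(t)|\le d^{-2}$. By Theorem 2.2 (i) and (2.8), uniformly over central $m$,

$$\|D_{1/s}P_tf-f\|\le3\eta e^{1/(2d)}\|f\|+\|D_{b(t)/s}f-f\|=o(\|f\|).$$

A change of $m$ only translates $\hat f_{n_1}-D_{1/s}P_tf$, so the norm of this function does not depend on $m$. By (3.2) its second moment is $o(\|f\|^2)$.

By Markov's inequality the central points have $\mu$-probability at least $1/2$. Thus $X_1$ is central with probability at least $\frac12(e\kappa)^{-d/2}$, and some candidate centre is central with probability tending to 1. On the remaining event use the candidate with the same $t$ and $s=1$. Its bias has norm at most $\|f\|$, and its integrated variance is again $o(\|f\|^2)$. Hence $E\min_F\|F-f\|^2=o(\|f\|^2)$. $\square$

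Taking $q=\log d$ in Proposition 3.2, we obtain the following.

**COROLLARY 3.4.** *Fix $\beta,\lambda$ and $1/4<a<1/2$, and let $n=\lceil d^{\,ad}\rceil$. As $d\to\infty$, uniformly over $\mathcal F_d(\beta,\lambda)$, the expected relative error of $\tilde f_n$ tends to $0$, while that of the ordinary estimator with its best window width is at least $1-o(1)$.*

## 4. Comparison with arbitrary normal mixtures

The estimate (1.1) is a normal mixture with only a few adjustable parameters. We now let the weight, mean and covariance matrix of every component be chosen freely, with knowledge of $f$.

**THEOREM 4.1.** *For all sufficiently large $d$ there is a p.d.f. $f=e^{-V}$ with $\frac12I\le\nabla^2V\le\frac32I$, and hence $f\in\mathcal F_d(3/2,1)$, which has the following property. If $F=\sum_{j=1}^nw_j\phi_j$, where $w_j\ge0$, the $\phi_j$ are nondegenerate normal p.d.f.'s and*

$$n\le\Big(\frac{d^{1/4}}{12\log d}\Big)^d,$$

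*then $\|F-f\|^2\ge\big(1-98e^{-\sqrt{\log d}}\big)\|f\|^2$.*

We shall multiply the standard normal p.d.f. by a ripple which all wide components average out. Put

$$\sigma^2=\sqrt{\log d},\qquad M=\ell^2=\sqrt d\log d,\qquad T=32M\log d .$$

Call a normal law $N(y,\Sigma)$ *wide* if $\Sigma\le I$ and $\operatorname{tr}\Sigma\ge T$. We use Gaussian concentration and Dudley's entropy bound [4]. The former states that an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$, and that each of its one-sided deviations of size $r$ from the mean has probability at most $e^{-r^2/(2L^2)}$.

**LEMMA 4.2.** *For all sufficiently large $d$ there is a smooth function $W$ on $\mathbb R^d$ such that*

*(i) $|W|\le M$ and $-\frac12I\le\nabla^2W\le\frac12I$ everywhere;*

*(ii) $\int e^Wd\gamma\le6e^{\sigma^2/2}$ for every wide $\gamma$;*

*(iii) $\int e^{2W}d\gamma_0\ge\frac12e^{2\sigma^2}$ for $\gamma_0=N(0,I/2)$.*

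PROOF. With independent standard normal coefficients $\zeta=(\zeta_\omega,\zeta'_\omega)$, define

$$W(x)=\sigma2^{-d/2}\sum_{\omega\in\{-1,1\}^d}\big\{\zeta_\omega\cos(\omega\cdot x/\ell)+\zeta'_\omega\sin(\omega\cdot x/\ell)\big\}.$$

This field has period $2\pi\ell$ in each coordinate. Its covariance is $\sigma^2\Gamma(x-x')$, where $\Gamma(z)=\prod_i\cos(z_i/\ell)$. We show that (i) to (iii) hold with probability tending to 1.

For (i), consider the Gaussian processes $W(x)$ and $\ell^2u^T\nabla^2W(x)u$, where $x\in[0,2\pi\ell]^d$ and $|u|=1$. By Khintchine's inequality their standard deviations are at most $C\sigma$, and those of their increments are at most $C\sigma(|x-x'|/\ell+|u-u'|)$, with $C$ an absolute constant. Their covering numbers at radius $r\sigma$, $0<r\le1$, are thus at most $(C'\sqrt d/r)^{2d}$. Dudley's bound shows that their expected absolute suprema are $O(\sigma\sqrt{d\log d})=o(M)$. Markov's inequality gives (i).

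Next let $Y,Y'$ be independent with a wide law $\gamma=N(y,\Sigma)$. We claim that

$$P\{|\Gamma(Y-Y')|>d^{-4}\}\le e^{-T/20}.\tag{4.1}$$

Put $\Psi=\ell\{\sum_i\sin^2((Y_i-Y_i')/\ell)\}^{1/2}$. This is a $\sqrt2$-Lipschitz function of a standard normal vector, and

$$E\Psi^2=\frac{\ell^2}2\sum_i\big(1-e^{-4\Sigma_{ii}/\ell^2}\big)\ge\operatorname{tr}\Sigma\ge T.$$

Hence $E\Psi\ge\sqrt{T-2}$, and $P(\Psi<\sqrt T/2)\le e^{-T/20}$ for large $d$. On the complementary event, $|\Gamma(Y-Y')|\le e^{-\Psi^2/(2\ell^2)}\le d^{-4}$. This proves (4.1).

For (iii), the integral $\int e^{2W}d\gamma_0$ has mean $e^{2\sigma^2}$. Since $\gamma_0$ is wide, (4.1) bounds the ratio of its second moment to its squared mean by $e^{4\sigma^2d^{-4}}+e^{4\sigma^2-T/20}=1+o(1)$. Chebyshev's inequality gives (iii).

For (ii), fix a wide $\gamma$ and put $S_\gamma=\int e^{\min(W,M)}d\gamma$. This is a Lipschitz function of $\zeta$. By (4.1), for almost every $\zeta$,

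$$|\nabla_\zeta S_\gamma|^2\le\sigma^2\iint e^{\min(W(x),M)+\min(W(x'),M)}|\Gamma(x-x')|\,d\gamma\,d\gamma\le\sigma^2\big(d^{-4}S_\gamma^2+e^{2M-T/20}\big).$$

For large $d$ we have $e^{2M-T/20}\le d^{-4}$, so $\log(1+S_\gamma)$ is $\sigma d^{-2}$-Lipschitz. By Jensen's inequality its mean is at most $\log(1+e^{\sigma^2/2})$. Therefore

$$P\{1+S_\gamma>e(1+e^{\sigma^2/2})\}\le\exp\{-d^4/(2\sigma^2)\}.\tag{4.2}$$

By periodicity it suffices to consider wide laws $N(y,B^2)$ with $y\in[0,2\pi\ell]^d$ and $0\le B\le I$. The pairs $(y,B)$ lie in a Euclidean ball of radius $2d$ and dimension $d+d^2$. They have an $e^{-2M}$-net, consisting of such pairs, of size at most $(1+4de^{2M})^{d+d^2}\le e^{d^3}$. So with probability tending to 1, the event in (4.2) occurs at no point of the net.

Under (i) we have $S_\gamma=\int e^Wd\gamma$. Also $-M\le W(x-2\nabla W(x))\le W(x)-|\nabla W(x)|^2$, so $|\nabla W|\le\sqrt{2M}$. Write $S_\gamma$ as the mean of $e^{W(y+BZ)}$ over a standard normal $Z$. Moving $(y,B)$ to the net then changes $S_\gamma$ by at most $2\sqrt{2M}e^{-M}\le1$. Hence $S_\gamma\le e(1+e^{\sigma^2/2})\le6e^{\sigma^2/2}$ for every wide $\gamma$. $\square$

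PROOF OF THEOREM 4.1. Let $\phi$ be the p.d.f. of $N(0,I)$, and let $f$ be proportional to $\phi e^W$. The bounds on $\nabla^2V$ follow from (i).

If $\phi_j$ has covariance matrix $H_j$, then $\phi_j\phi$ is proportional to a normal p.d.f. with covariance matrix $\Sigma_j=H_j(I+H_j)^{-1}\le I$. If $\operatorname{tr}\Sigma_j\ge T$, then (ii) gives

$$\langle\phi_j,\phi e^W\rangle\le6e^{\sigma^2/2}\langle\phi_j,\phi\rangle .$$

Otherwise, direct calculation and the arithmetic-geometric mean inequality give

$$\frac{\langle\phi_j,\phi e^W\rangle}{\|\phi_j\|\,\|\phi\|}\le e^M\frac{2^{d/2}(\det H_j)^{1/4}}{\det(I+H_j)^{1/2}}\le e^M\det(4\Sigma_j)^{1/4}\le e^M(4T/d)^{d/4}.$$

All the terms $w_j\phi_j$ are nonnegative. Hence $\sum_jw_j\langle\phi_j,\phi\rangle\le\|F\|\,\|\phi\|$, and $\sum_jw_j\|\phi_j\|\le\sqrt n\,\|F\|$. The assumption on $n$ gives $\sqrt n\,(4T/d)^{d/4}\le(8/9)^{d/4}$. Since $M=o(d)$,

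$$\langle F,\phi e^W\rangle\le\big\{6e^{\sigma^2/2}+e^M(8/9)^{d/4}\big\}\|F\|\,\|\phi\|\le7e^{\sigma^2/2}\|F\|\,\|\phi\| .$$

By (iii), $\|\phi e^W\|^2\ge\frac12e^{2\sigma^2}\|\phi\|^2$. Thus $\langle F,f\rangle^2\le98e^{-\sigma^2}\|F\|^2\|f\|^2$. For $F\ne0$ the conclusion follows from $\|F-f\|^2\ge\|f\|^2-\langle F,f\rangle^2/\|F\|^2$, and for $F=0$ it is trivial. $\square$

Theorems 3.3 and 4.1 together identify the least $n$ at which an estimator with values in the $n$-component normal mixtures can reach a fixed relative error $\varepsilon\in(0,1)$ throughout $\mathcal F_d(3/2,1)$. It is $d^{\,d/4+o(d)}$, and Takeuchi's estimator attains it.

## 5. Product densities and examples

Theorem 4.1 is a worst-case statement. For a fixed marginal we can say more. Let $f(x)=\prod_{i=1}^dg(x_i)$. In place of (A.1) to (A.3) we assume the following, where $J_g=\|g'\|^2/\|g\|^2$.

**(B.1)** $g$ is a non-normal, absolutely continuous p.d.f. on $\mathbb R$ with $g',\,xg'\in L^2$.

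**(B.2)** Either $\|K_h*g-g\|^2\sim ch^p\|g\|^2$ as $h\to0$, for some $c>0$ and $2<p<4$, or $g''\in L^2$ in the weak sense. In the latter case we put

$$p=4,\qquad c=\min_{z\in\mathbb R}\frac{\|g''+2J_g((x-z)g)'\|^2}{4\|g\|^2}.$$

Here too $c>0$. Otherwise $g'+2J_g(x-z)g$ would be constant. The constant must vanish, because $g$ and $g'/(x-z)$ are integrable at infinity, and then $g$ would be normal.

For $0<\varepsilon<1$, let $N_d^*$ be the least $n$ for which some nonrandom $(h,s,m)$ gives expected relative error at most $\varepsilon$. Define $N_d^\theta$ in the same way under two restrictions: $m=(z,\dots,z)$ for a fixed $z$, and $s=s(h)$ for a fixed function with $\log s(h)=\theta h^2+o(h^2)$ as $h\to0$. The ordinary estimator has $\theta=0$. If $g$ has variance $\sigma_g^2<\infty$, the variance correction $s^{-2}\sigma_g^2+h^2=\sigma_g^2$ has $\theta=1/(2\sigma_g^2)$.

**THEOREM 5.1.** *Suppose (B.1) and (B.2) hold, and put $L=-\log(1-\varepsilon)$. As $d\to\infty$,*

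$$(N_d^*)^{1/d}\sim\frac1{2\sqrt\pi\|g\|^2}\Big(\frac{cd}{L}\Big)^{1/p}.\tag{5.1}$$

*If $\theta\ne J_g$, then*

$$(N_d^\theta)^{1/d}\sim\frac1{2\sqrt\pi\|g\|^2}\Big(\frac{|\theta-J_g|\,d}{2L_\theta}\Big)^{1/2},\tag{5.2}$$

*where $L_\theta=-\log(1-\sqrt\varepsilon)$ if $\theta<J_g$, and $L_\theta=\log(1+\sqrt\varepsilon)$ if $\theta>J_g$.*

PROOF. Put $u=\log s$, $t=s^2h^2$, $a_i=(1-1/s)m_i$ and $v=g/\|g\|$. Let $g_{t,u,a}$ be the p.d.f. of $e^{-u}(X+\sqrt tZ)+a$, where $X\sim g$ and $Z\sim N(0,1)$ are independent. Then $E\hat f_n$ is the product of the $g_{t,u,a_i}$. Define

$$\delta(t,u,a)=\Big\|\frac{g_{t,u,a}}{\|g_{t,u,a}\|}-v\Big\|^2,\qquad r=\frac{\|E\hat f_n\|}{\|f\|},\qquad\rho=\prod_i\Big(1-\frac{\delta(t,u,a_i)}2\Big).$$

The relative squared bias is

$$B=(r-\rho)^2+1-\rho^2=(1-r)^2+2r(1-\rho).\tag{5.3}$$

The relative integrated variance is $\{(2\sqrt\pi h\|g\|^2)^{-d}-r^2\}/n$, and $r\le2$ when $B\le\varepsilon$. It therefore suffices to find the asymptotically largest $h$ compatible with $B\le\varepsilon$, and to approach it with $B$ bounded away from $\varepsilon$.

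Firstly we record local expansions. By Parseval's formula,

$$\log r=\tfrac d2\{u-J_gt+o(t)\}\qquad(t\to0).\tag{5.4}$$

Put $v_t=P_tg/\|P_tg\|$. By a change of variables, $\delta^{1/2}=\|v_t-e^{-u/2}v(e^{-u}\cdot+a)\|$. By (B.1), $v$ lies in the domains of the generators of translation and dilation. Thus

$$\delta^{1/2}=\|v_t-v+u(xv'+v/2)-av'\|+o(|u|+|a|).\tag{5.5}$$

In particular $\delta=O(t^{p/2})$ if $u,a=O(t)$. We claim that if $t,a\to0$ and $u=J_gt+o(t)$, then

$$\delta\ge(c+o(1))\,t^{p/2},\tag{5.6}$$

with asymptotic equality for $a=(1-e^{-u})z_0$. Here $z_0$ is the minimizer in (B.2) if $p=4$, and $z_0=0$ otherwise.

For $p=4$, the function inside the norm in (5.5) is $\frac t2\{v''+2J_g(xv)'\}-av'+o(t)$. When $a=O(t)$ the claim follows from the definition of $c$, and when $|a|/t\to\infty$ we have $\delta/t^2\to\infty$. For $p<4$, the function is $P_tv-v-av'+O(t)$. The claim follows because $P_tv-v$ is orthogonal to $v'$ and has norm asymptotic to $\sqrt c\,t^{p/4}$.

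Secondly, suppose that $B\le\varepsilon$ along a sequence $d\to\infty$. Let $a$ be the $a_i$ with the smallest $\delta$. By (5.3),

$$\delta(t,u,a)\le L/d,\qquad|1-r|\le\sqrt\varepsilon.\tag{5.7}$$

Hence $g_{t,u,a}\to g$ in $L^2$, and so in distribution. If $\varphi$ is the characteristic function of $g$, then $e^{ia\xi-h^2\xi^2/2}\varphi(\xi/s)\to\varphi(\xi)$. It follows that $h$ and $1/s$ are bounded, by the Riemann-Lebesgue lemma, and that $a$ is bounded, by tightness. Any limit point $(h_0,w_0,a_0)$ of $(h,1/s,a)$ satisfies

$$\varphi(\xi)=e^{ia_0\xi-h_0^2\xi^2/2}\varphi(w_0\xi).$$

Iterating this identity shows that $g$ is normal or degenerate if $w_0<1$, and that $\varphi(\xi)=0$ for all $\xi\ne0$ if $w_0>1$. Both are impossible. So $w_0=1$, which forces $h_0=a_0=0$. Thus $t,u,a\to0$ and $h^2\sim t$.

Now we prove (5.1). Along any subsequence on which $t\ge(L/(cd))^{2/p}$, we have $dt\to\infty$. Then (5.4) and (5.7) give $u=J_gt+o(t)$, and (5.6) and (5.7) give $t\le(1+o(1))(L/(cd))^{2/p}$.

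Conversely, let $0<L'<L$, $t=(L'/(cd))^{2/p}$ and $m=(z_0,\dots,z_0)$. Choose $u$ so that $r=e^{-L'/2}$. Then $u=J_gt+o(t)$ and $\rho\to e^{-L'/2}$, so $B\to1-e^{-L'}<\varepsilon$. Letting $L'\uparrow L$ proves (5.1).

For (5.2), equation (5.4) becomes $\log r=\frac d2(\theta-J_g+o(1))h^2$. By (5.7), $\frac d2|\theta-J_g|h^2\le L_\theta+o(1)$. Conversely, let $\frac d2|\theta-J_g|h^2=L'<L_\theta$. Then $\delta=O(d^{-p/2})=o(1/d)$ and $\rho\to1$, so $B=(1-r)^2+o(1)$ has a limit smaller than $\varepsilon$. Letting $L'\uparrow L_\theta$ completes the proof. $\square$

Thus the exponent improves only for the rule $\log s\sim J_gh^2$, which preserves $\int g^2$ to first order. Preserving the variance leaves the exponent at $1/2$ unless $2\sigma_g^2J_g=1$.

The three normal mixtures used in the simulations of [16] have $p=4$. The double exponential p.d.f. used there has $p=3$ and $c=4(2-\sqrt2)/(3\sqrt\pi)$, so shrinking lowers its exponent from $1/2$ to $1/3$. For it $2\sigma_g^2J_g=4$, and for the logistic p.d.f. $2\sigma_g^2J_g=2\pi^2/15$. The variance correction fails to improve the exponent in both cases.

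Finally we illustrate the effect in small dimensions, using only the leading terms of the classical expansion for fixed $d$ and $n\to\infty$. With $\log s=\theta h^2$ and $m=0$, the leading bias is $\frac{h^2}2\{\Delta f+2\theta\operatorname{div}(xf)\}$. Optimizing $\theta$ multiplies its squared norm by $1-C_d$, where $C_d$ is the squared cosine of the angle between $\Delta f$ and $\operatorname{div}(xf)$. The sample size for a given asymptotic error is then divided by $(1-C_d)^{-d/4}$. For logistic marginals,

$$\|g\|^2=\tfrac16,\qquad\|g'\|^2=\tfrac1{30},\qquad\|g''\|^2=\tfrac1{42},\qquad\|xg'\|^2=\tfrac{\pi^2}{90},$$

and these give

$$C_d=\frac{(d+2)^2}{(d+18/7)(d-1+4\pi^2/15)}.$$

Table 1. Asymptotic ratio of sample sizes, ordinary to shrunk, for logistic marginals.

| $d$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $(1-C_d)^{-d/4}$ | 2.2 | 5.2 | 105 | $3.5\times10^4$ | $2.0\times10^{10}$ |
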